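\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\rc}{\operatorname{rc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\unit}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharper upper and lower bounds on the\\ relaxation complexity of the standard simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    The relaxation complexity $\rc(X)$ of a set $X \subseteq \Z^d$ counts how many facets a polyhedron needs in order to have $X$ as its set of integer points.
    Averkov, Keil, and Weltge (2026) proved that $\rc(\Delta_d) = \Theta(\log d)$ for $\Delta_d = \{\zero, \unit_1, \dots, \unit_d\}$.
    We sharpen both sides of this estimate.
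    An explicit construction gives $\rc(\Delta_d) \le 2.999 \log_3 d$ for large $d$, which is less than half of their bound $6 \lceil \log_3 (d+1) \rceil$.
    Conversely, we prove that every finite $d$-dimensional set has relaxation complexity at least $\log_2 d + \Omega(\log d \cdot \log\log\log d / \log\log d)$.
    The previous lower bound, due to Averkov and Schymura (2022), was $\log_2 d - O(\log\log d)$.
\end{abstract}

\section{Introduction}

A \emph{relaxation} of a set $X \subseteq \Z^d$ is a polyhedron $P \subseteq \R^d$ whose integer points are exactly those of $X$.
The least number of facets of such a polyhedron is the \emph{relaxation complexity} $\rc(X)$.
Kaibel and Weltge~\cite{KW, Weltge} introduced this quantity to measure the size of integer programs that use no additional variables, and showed that it is exponential for several classical problems of combinatorial optimization.

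A basic test case is the discrete standard simplex $\Delta_d = \{\zero, \unit_1, \dots, \unit_d\}$, which consists of the origin and the unit vectors.
Its rational relaxations are bounded and therefore have at least $d+1$ facets.
Aprile, Averkov, Di Summa, and Hojny~\cite{AADH} discovered that irrational coefficients allow for fewer facets and obtained $\rc(\Delta_d) = O(d/\sqrt{\log d})$.
Recently, Averkov, Keil, and Weltge~\cite{AKW} used iterated free joins to show that
\begin{equation}
    \label{eqOldUpper}
    \rc(\Delta_d) \le 6 \lceil \log_3 (d+1) \rceil .
\end{equation}

In the opposite direction, Averkov and Schymura~\cite[Thm.~2.2]{AS} proved that a finite $d$-dimensional set $X$ having a relaxation with $m \ge 2$ facets satisfies $d < (m-1) \binom{m}{\lfloor m/2 \rfloor}$.
This gives
\begin{equation}
    \label{eqOldLower}
    \rc(X) \ge \log d - \tfrac12 \log\log d - O(1),
\end{equation}
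where, as in the rest of the paper, $\log$ stands for $\log_2$.
Together, \eqref{eqOldUpper} and~\eqref{eqOldLower} yield the main theorem of~\cite{AKW}, namely $\rc(\Delta_d) = \Theta(\log d)$.
They confine the factor $c := \limsup_{d \to \infty} \rc(\Delta_d)/\log d$ to the interval $[1, 3.79]$, and its determination is posed as a problem in~\cite{AKW}.

Here we improve both bounds.
Our first result reduces the upper bound on $c$ to $1.8922$.

\begin{theorem}
    \label{thmUpper}
    For all sufficiently large $d$, we have $\rc(\Delta_d) \le 2.999 \log_3 d$.
\end{theorem}

Our second result shows that the dimension attainable with $m$ facets is smaller than $2^m$ by a factor of $2^{\Omega(m \log\log m/\log m)}$.
In particular, \eqref{eqOldLower} is not tight up to any additive term of order $(\log d)^{1-\varepsilon}$ with $\varepsilon > 0$.

\begin{theorem}
    \label{thmLower}
    For all sufficiently large $d$, every finite $d$-dimensional set $X \subseteq \Z^d$ that has a relaxation, and in particular $X = \Delta_d$, satisfies
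    \[
        \rc(X) \ge \log d + \frac{\log d \cdot \log\log\log d}{9 \log\log d}.
    \]
\end{theorem}

The two theorems are proved in Sections~\ref{secUpper} and~\ref{secLower}, respectively.
They do not determine $c$, and they do not decide whether $c > 1$.

\section{Construction}
\label{secUpper}

We first design a rational mixed-integer system with few inequalities and many solutions.
We then select solutions whose continuous parts involve rationally independent numbers and let them play the role of the vertices of the simplex.
Passing from mixed-integer systems to relaxations by means of rational independence is an idea of Aprile et al.~\cite{AADH}.
As in~\cite{AKW}, a few tight inequalities will force many integer variables to vanish.

The system consists of blocks of six inequalities.
Each block has integer variables $y \in \Z^2$ and $w \in \Lambda := \{w \in \Z^3 : w_1 + w_2 + w_3 = 1\}$.
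Consider the linear forms
\begin{gather*}
    h(y) = y_1 - y_2, \qquad h'(w) = w_1 + 2w_2 + 3w_3, \\
    p_1(w) = w_2 + 5w_3, \qquad p_2(w) = 8w_1 + 4w_3, \qquad p_3(w) = 4w_1 + 5w_2,
\end{gather*}
and for $s, r \in \R$ define
\begin{align*}
    f(y,w,s) &= \max \{ 3w_3 + s - 20y_2,\ -3w_3 - s - 20y_1,\ 20(3y_1 + 2y_2 - 5) \}, \\
    g(y,w,r) &= \max \{ r - p_1(w),\ 2r - p_2(w),\ 3r - p_3(w) - 3h(y) \}.
\end{align*}
We call a pair $(y,w)$ \emph{regular} if $y \in \{(0,1), (1,1), (1,0)\}$ and $w \in \{\unit_1, \unit_2, \unit_3\}$, and \emph{special} if $y = (0,0)$ and $w \in \{\unit_1, \unit_2\}$.
These eleven pairs are called \emph{admissible}.
Note that a regular pair is determined by $h(y) \in \{-1,0,1\}$ and $h'(w) \in \{1,2,3\}$.

\begin{lemma}
    \label{lemBlock}
    Let $(y,w) \in \Z^2 \times \Lambda$.
    \begin{enumerate}
        \item[(a)] If $(y,w)$ is admissible and $|s|, |r| \le 1/2$, then $g(y,w,r) = h'(w) r - 3h(y)w_3$ and
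        \[
            f(y,w,s) = \begin{cases} h(y)(3w_3 + s) & \text{if $(y,w)$ is regular,} \\ |s| & \text{if $(y,w)$ is special.} \end{cases}
        \]
        \item[(b)] The integer $F(y,w) := f(y,w,0) + g(y,w,0)$ is zero if $(y,w)$ is admissible, and positive otherwise.
    \end{enumerate}
\end{lemma}
\begin{proof}
    Write $h = h(y)$.
    For $w = \unit_1, \unit_2, \unit_3$, the three terms defining $g$ are
    \[
        (r,\ 2r - 8,\ 3r - 4 - 3h), \quad (r - 1,\ 2r,\ 3r - 5 - 3h), \quad (r - 5,\ 2r - 4,\ 3r - 3h).
    \]
    If $|h| \le 1$ and $|r| \le 1/2$, the maximum is attained by the first, second, and third term, respectively.
    Likewise, for a regular pair with $y = (1,0), (0,1), (1,1)$, the maximum defining $f$ is attained by the first, second, and third term, respectively.
    For a special pair, it equals $\max\{s, -s, -100\}$.
    This proves~(a) and shows that $F$ vanishes on admissible pairs.

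    It remains to show that $F(y,w) \le 0$ forces $(y,w)$ to be admissible.
    On $\Lambda$ we have $8p_1 + p_2 = 8 + 36w_3$ and $p_2 + 8p_3 = 40 - 36w_3$, and hence $\max_k (-p_k(w)) \ge 4|w_3| - 5$.
    Let $\delta = \max\{-y_1, -y_2, 3y_1 + 2y_2 - 5\}$ and suppose that $\delta \ge 1$.
    Then $3y_1 \le 5 + \delta - 2y_2 \le 8\delta$, so $h \le 4\delta$ and
    \[
        F(y,w) \ge (20\delta - 3|w_3|) + (4|w_3| - 5 - 12\delta) > 0,
    \]
    a contradiction.
    Thus $\delta \le 0$, which leaves $y \in \{(0,1), (1,1), (1,0), (0,0), (0,2)\}$.

    Set $\eta = \max\{h, -1\} \in \{-1,0,1\}$.
    For each of these five points we have $f(y,w,0) \ge 3\eta w_3$ and $-3h \ge -3\eta$.
    Using $1 - w_3 = w_1 + w_2$, we see that $F(y,w) \le 0$ implies
    \[
        w_2 + (5 - 3\eta) w_3 \ge 0, \qquad 8w_1 + (4 - 3\eta) w_3 \ge 0, \qquad (4 + 3\eta) w_1 + (5 + 3\eta) w_2 \ge 0.
    \]
    If $w_3 < 0$, the first two inequalities give $w_2 > |w_3|$ and $w_1 \ge 1$.
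    If $w_1 < 0$, the last two give $w_3 > |w_1|$ and $w_2 \ge 1$.
    If $w_2 < 0$, the third and the first give $w_1 > |w_2|$ and $w_3 \ge 1$.
    Each case contradicts $w_1 + w_2 + w_3 = 1$, so $w$ is a unit vector.
    Finally, $F((0,0), \unit_3) = 3$, and $F((0,2), w)$ equals $2, 1, 3$ for $w = \unit_1, \unit_2, \unit_3$.
    Only the admissible pairs remain.
\end{proof}

We arrange the blocks in $\ell$ rows of length $n$.
For $i \in [\ell]$ and $j \in [n]$, take integer variables $(y_{ij}, w_{ij}) \in \Z^2 \times \Lambda$ and real variables $t_{ij}, t'_{ij}$.
Take further real variables $s_1, \dots, s_\ell, r$.
Given $\kappa \in \Z$, fix a rational $\varepsilon > 0$ with $(\ell n (n+4) + |\kappa|)(\ell+1)\varepsilon \le 1/2$.
Our system consists of the equations
\begin{equation}
    \label{eqEquations}
    \sum_{j} h(y_{ij}) = 0 \quad \forall i \in [\ell], \qquad \sum_{i,j} \bigl( j\, h(y_{ij}) + h'(w_{ij}) \bigr) = \kappa
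\end{equation}
and the constraints
\begin{align}
    & t_{ij} \ge f(y_{ij}, w_{ij}, s_i + jr), \qquad t'_{ij} \ge g(y_{ij}, w_{ij}, r) \qquad \forall i \in [\ell],\ j \in [n], \label{eqBlocks} \\
    & \textstyle\sum_{i,j} (t_{ij} + t'_{ij}) \le \kappa r, \label{eqSum} \\
    & s_1, \dots, s_\ell, r \ge -\varepsilon, \qquad s_1 + \dots + s_\ell + r \le \varepsilon. \label{eqSmall}
\end{align}
Written out, \eqref{eqBlocks}--\eqref{eqSmall} are $(6n+1)\ell + 3$ linear inequalities.

\begin{lemma}
    \label{lemSystem}
    In every mixed-integer solution of \eqref{eqEquations}--\eqref{eqSmall}, all pairs $(y_{ij}, w_{ij})$ are admissible, we have
    \begin{equation}
        \label{eqTight}
        t_{ij} = h(y_{ij}) \bigl( 3 (w_{ij})_3 + s_i + jr \bigr), \qquad t'_{ij} = h'(w_{ij})\, r - 3 h(y_{ij}) (w_{ij})_3,
    \end{equation}
    and $s_i + jr = 0$ holds whenever $(y_{ij}, w_{ij})$ is special.
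    Conversely, these conditions together with \eqref{eqEquations} and~\eqref{eqSmall} imply \eqref{eqBlocks} and~\eqref{eqSum}.
\end{lemma}
\begin{proof}
    By~\eqref{eqSmall}, we have $|s_i|, |r| \le (\ell+1)\varepsilon$, and so $|s_i + jr| + 3|r| \le (n+4)(\ell+1)\varepsilon \le 1/2$.
    Since $f(y,w,s) + g(y,w,r) \ge F(y,w) - |s| - 3|r|$, the constraints \eqref{eqBlocks} and~\eqref{eqSum} and the choice of $\varepsilon$ yield $\sum_{i,j} F(y_{ij}, w_{ij}) \le 1/2$.
    By Lemma~\ref{lemBlock}(b), all pairs are admissible.
    For admissible pairs, Lemma~\ref{lemBlock}(a) and~\eqref{eqEquations} give
    \[
        \sum_{i,j} \bigl( f(y_{ij}, w_{ij}, s_i + jr) + g(y_{ij}, w_{ij}, r) \bigr) = \kappa r + \sum_{(y_{ij}, w_{ij}) \text{ special}} |s_i + jr|.
    \]
    Hence \eqref{eqBlocks} and~\eqref{eqSum} hold if and only if the last sum vanishes and \eqref{eqBlocks} holds with equality.
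    By Lemma~\ref{lemBlock}(a), this is equivalent to the stated conditions.
\end{proof}

A \emph{word} is an array $z = (y^z_{ij}, w^z_{ij})_{i,j}$ of admissible pairs that satisfies~\eqref{eqEquations} and has exactly one special pair in each row.
We write $j_i(z)$ for the position of the special pair in row $i$, and $W$ for the set of all words.

\begin{lemma}
    \label{lemSimplex}
    If $|W| \ge d+1$, then $\rc(\Delta_d) \le (6n+1)\ell + 3$.
\end{lemma}
\begin{proof}
    Let $W'$ be a set of $d+1$ words.
    Choose numbers $\theta_z \in (0, \varepsilon/n)$, $z \in W'$, which together with $1$ are linearly independent over $\Q$.
    Extend each $z \in W'$ to a point $x^z$ by setting $r = \theta_z$ and $s_i = -j_i(z)\theta_z$, and by defining $t_{ij}, t'_{ij}$ through~\eqref{eqTight}.
    By Lemma~\ref{lemSystem}, $x^z$ is a solution of our system.
    Consider the polyhedron
    \[
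        Q = \Bigl\{ \lambda \in \R^{W'} : \sum_z \lambda_z = 1,\ \sum_z \lambda_z x^z \text{ satisfies \eqref{eqBlocks}--\eqref{eqSmall}} \Bigr\}.
    \]
    It contains all unit vectors, and we will show that it contains no other integer point.
    Eliminating one coordinate by means of $\sum_z \lambda_z = 1$ then turns $Q$ into the desired relaxation of $\Delta_d$.

    Let $\lambda \in Q$ be integral.
    Being an integer affine combination of the $x^z$, the point $x^* = \sum_z \lambda_z x^z$ satisfies~\eqref{eqEquations}, and its pairs $(y^*_{ij}, w^*_{ij})$ lie in $\Z^2 \times \Lambda$.
    Thus Lemma~\ref{lemSystem} applies to $x^*$.
    Note that
    \[
        r^* = \sum_z \lambda_z \theta_z \qquad \text{and} \qquad s^*_i + jr^* = \sum_z \lambda_z (j - j_i(z)) \theta_z.
    \]
    Let $z$ be any word with $\lambda_z \ne 0$.
    Comparing the coefficients of $\theta_z$ on both sides of the equations~\eqref{eqTight} for $x^*$, we obtain
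    \[
        \bigl( h(y^z_{ij}) - h(y^*_{ij}) \bigr) (j - j_i(z)) = 0 \qquad \text{and} \qquad h'(w^z_{ij}) = h'(w^*_{ij})
    \]
    for all $i, j$.
    In particular, $w^z_{ij} = w^*_{ij}$.
    If $(y^*_{ij}, w^*_{ij})$ is special, then $s^*_i + jr^* = 0$, and hence $j = j_i(z)$.
    So at every position $j \ne j_i(z)$, the pairs of $z$ and $x^*$ are both regular, and therefore equal.
    At the position $j = j_i(z)$, the first equation in~\eqref{eqEquations} now gives $h(y^*_{ij}) = 0$, that is, $y^*_{ij} \in \{(0,0), (1,1)\}$.

    Suppose that row $i$ of $x^*$ has no special pair.
    Then $\sum_j y^*_{ij} = \sum_j y^z_{ij} + (1,1)$ holds for every $z$ with $\lambda_z \ne 0$, which is impossible because $x^*$ is an affine combination of these $x^z$.
    Thus every row of $x^*$ has a special pair, and every $z$ with $\lambda_z \ne 0$ equals $(y^*_{ij}, w^*_{ij})_{i,j}$.
    It follows that $\lambda$ is a unit vector.
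\end{proof}

It remains to count the words.

\begin{proof}[Proof of Theorem~\ref{thmUpper}]
    Let $n$ be odd, and let $T$ be the number of vectors in $\{-1,0,1\}^{n-1}$ with coordinate sum zero.
    Using $1 + 2\cos x \ge 3 - x^2$ and $\Gamma(n + \frac12) \le \sqrt{n}\, \Gamma(n)$, we get
    \[
        T = \frac{1}{2\pi} \int_{-\pi}^{\pi} (1 + 2\cos x)^{n-1} \, dx
        \ge \frac{1}{2\pi} \int_{-\sqrt3}^{\sqrt3} (3 - x^2)^{n-1} \, dx
        = \frac{3^{n-1} \sqrt{3}\, \Gamma(n)}{2\sqrt{\pi}\, \Gamma(n + \frac12)}
        \ge 3^{n-1} \sqrt{\frac{3}{4\pi n}}.
    \]
    The number of rows of admissible pairs that have exactly one special pair and satisfy the first equation in~\eqref{eqEquations} is
    \begin{equation}
        \label{eqRows}
        N = 2n \cdot 3^{n-1} \cdot T \ge 9^{n-1} \sqrt{3n/\pi}.
    \end{equation}
    We take $n = 481$.
    Then $N > 21 \cdot 9^{480} = 7 \cdot 3^{961} > 3^{962.75}$, since $7^4 > 3^7$.

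    On the $N^\ell$ arrays formed by such rows, the left-hand side of the last equation in~\eqref{eqEquations} takes $O(\ell)$ values.
    Hence $|W| = \Omega(N^\ell/\ell)$ for a suitable $\kappa$, and we achieve $|W| \ge d+1$ with $\ell = \log_N d + O(\log\log d)$.
    Lemma~\ref{lemSimplex} yields
    \[
        \rc(\Delta_d) \le \frac{2887}{962.75} \log_3 d + O(\log\log d),
    \]
    and $2887/962.75 < 2.9988$.
\end{proof}

\section{Lower bound}
\label{secLower}

Like Weltge~\cite{Weltge} and Averkov and Schymura~\cite{AS}, we examine which inequalities of a relaxation are tight at the points of $X$.
We extract from each set of tight inequalities a sequence of positively dependent subsets.
Points whose sequence has many members and points whose sequence has few members are then counted by different arguments.

Let $P = \{x \in \R^d : Ax \le b\}$ be a relaxation, given by $m$ inequalities, of a finite $d$-dimensional set $X \subseteq \Z^d$.
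Fix a set $Y \subseteq X$ of $d+1$ affinely independent points, and let $I(x) \subseteq [m]$ index the inequalities that are tight at $x$.
Since $X$ is finite, $A$ is injective on $\Z^d$.
For $J \subseteq [m]$, consider the group
\[
    G_J = \{ v \in A\Z^d : v_i = 0 \ \forall i \in J \} \subseteq \R^m,
\]
and let $V_J$ be the largest linear subspace contained in its closure.
The vectors of $V_J$ vanish on $J$, and $V_{J'} \subseteq V_J$ whenever $J \subseteq J'$.

Every closed subgroup of $\R^m$ is the direct sum of its largest linear subspace and a discrete subgroup of a complementary subspace~\cite[Ch.~VII, \S 1.2]{Bourbaki}.
Consequently, $G_J \cap V_J$ is dense in $V_J$.
Moreover, if $V_J = \{\zero\}$, then $G_J$ is discrete and has rank at most $m$.

We say that $C \subseteq [m]$ is a \emph{positive circuit} of a subspace $V \subseteq \R^m$ if $|C| \ge 2$ and the functionals $v \mapsto v_i$, $i \in C$, are minimally linearly dependent on $V$, with positive coefficients in their linear relation.
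Note that a positive circuit of $V_J$ is disjoint from $J$.

\begin{lemma}
    \label{lemSpaces}
    Let $J, J' \subseteq [m]$.
    \begin{enumerate}
        \item[(a)] If $V_J = \{\zero\}$, then $J \subseteq I(x)$ holds for at most $m+1$ points $x \in Y$.
        \item[(b)] If all vectors of $V_J$ vanish on $J'$, then $V_J \subseteq V_{J'}$.
        \item[(c)] If $V_J \ne \{\zero\}$, then $I(x)$ contains a positive circuit of $V_J$ for every $x \in Y$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    (a) If $x_0, \dots, x_q$ are such points, then the vectors $A(x_i - x_0)$, $i \in [q]$, lie in $G_J$ and are linearly independent over $\Z$. So $q \le m$.

    (b) We have $G_J \cap V_J \subseteq G_{J'}$, and hence the closure of $G_{J'}$ contains $V_J$.

    (c) Let $I'$ consist of those $i \in I(x)$ for which $v \mapsto v_i$ is not identically zero on $V_J$.
    Suppose that some vector of $V_J$ is positive on all of $I'$, which includes the case $I' = \emptyset$.
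    Then the set
    \[
        \{ v \in V_J : (b - Ax + v)_i > 0 \ \forall i \in I' \cup ([m] \setminus I(x)) \}
    \]
    is open in $V_J$ and contains a small multiple of this vector.
    By density, it contains infinitely many vectors $-Az$ with $z \in \Z^d$.
    Each of them gives a point $x + z \in P$, contradicting the finiteness of $X$.
    By Gordan's theorem, some non-trivial non-negative combination of the functionals indexed by $I'$ therefore vanishes on $V_J$.
    An inclusion-minimal support of such a combination is a positive circuit.
\end{proof}

Fix a linear order of the subsets of $[m]$ in which smaller sets come first.
For $x \in Y$, start with $J_0 = \emptyset$.
As long as $V_{J_{t-1}} \ne \{\zero\}$, let $C_t$ be the first positive circuit of $V_{J_{t-1}}$ that is contained in $I(x)$, and put $J_t = J_{t-1} \cup C_t$.
The sets $C_t$ exist by Lemma~\ref{lemSpaces}(c) and are pairwise disjoint, so we reach an index $\tau$ with $V_{J_\tau} = \{\zero\}$.
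We call $(C_1, \dots, C_\tau)$ the \emph{trace} of $x$ and $\omega(x) = \prod_{t=1}^\tau (|C_t| + 1)$ its \emph{weight}.
By Lemma~\ref{lemSpaces}(a), at most $m+1$ points of $Y$ share a trace.

The next lemma shows that few points have large weight.

\begin{lemma}
    \label{lemMany}
    We have $\sum_{x \in Y} \omega(x) \le (m+1) 2^m$.
\end{lemma}
\begin{proof}
    Let $x$ have trace $(C_1, \dots, C_\tau)$.
    There are $\omega(x)$ sets $Z$ that arise from $J_\tau$ by deleting at most one element from each $C_t$.
    We show by induction that each of them satisfies $V_Z \subseteq V_{J_t}$ for all $t$, the case $t = 0$ being clear.
    If $V_Z \subseteq V_{J_{t-1}}$, then every $v \in V_Z$ vanishes on $J_{t-1}$ and satisfies the linear relation of $C_t$.
    As $v$ vanishes on all but at most one element of $C_t$, it vanishes on $C_t$.
    So $V_Z \subseteq V_{J_t}$ by Lemma~\ref{lemSpaces}(b).

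    We conclude that $V_Z = \{\zero\}$ and $Z \subseteq I(x)$.
    By Lemma~\ref{lemSpaces}(a), each subset of $[m]$ arises in this way from at most $m+1$ points.
\end{proof}

For the remaining points we adapt two ideas from proofs of the upper bound theorem for polytopes.
One is the random sampling of constraints, as used by Clarkson~\cite{Clarkson}.
The other is to choose the better of two opposite directions, as in Seidel~\cite{Seidel}.
In our setting, the underlying subspace changes along the trace, in a way that depends on the point.

Fix a threshold $k \ge 1$.
Call a circuit \emph{short} if it has at most $k$ elements, and \emph{long} otherwise.
The \emph{type} of a trace consists of the union $D$ of its short circuits and the list of the largest elements of its long circuits, in order of appearance.
Let $\varphi = (1 + \sqrt5)/2$.

\begin{lemma}
    \label{lemFew}
    There are at most $2\varphi^m$ traces of any given type.
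\end{lemma}
\begin{proof}
    For a circuit $C$, write $C^- = C \setminus \{\max C\}$.
    If $C$ is a positive circuit of $V_J$, then the coordinate projection $V_J \to \R^{C^-}$ is surjective, and we fix a linear right inverse $L_{J,C}$ of it.

    Consider a trace $(C_1, \dots, C_\tau)$, and let $B$ be the union of the sets $C_t^-$ over its long circuits.
    Given $a \in \R^m$, put $u^0 = a$ and
    \[
        u^t = \begin{cases} u^{t-1} - L_{J_{t-1}, C_t} \bigl( u^{t-1}|_{C_t^-} \bigr) & \text{if $C_t$ is long,} \\ u^{t-1} & \text{if $C_t$ is short.} \end{cases}
    \]
    The vector $u = u^\tau$ depends linearly on $a$ and satisfies $u - u^t \in V_{J_t}$ for all $t$.
    If $C_t$ is long, then $u^t$ vanishes on $C_t^-$, and hence so does $u$.
    By induction, $u^t - a$ depends only on $a|_B$.
    So for $i \notin B$, the entry $u_i$ is a non-zero linear function of $a$.
    As there are finitely many traces, we can fix $a$ such that, for every trace, the set of zero entries of $u$ is exactly $B$.

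    Replacing $a$ by $-a$ replaces each $u$ by $-u$.
    We may thus assume that for at least half of the traces of the given type, $u$ has at most $(m - |B|)/2$ negative entries.
    Call these traces \emph{good}.
    Let $R \subseteq [m]$ contain each element independently with probability $\varphi^{-1}$.
    Since $1 - \varphi^{-1} = \varphi^{-2}$, for each good trace the event
    \begin{equation}
        \label{eqEvent}
        B \subseteq R \subseteq \{ i \in [m] : u_i \ge 0 \}
    \end{equation}
    has probability at least $\varphi^{-|B|} \varphi^{-(m - |B|)} = \varphi^{-m}$.
    It therefore suffices to show that these events are pairwise disjoint.

    Suppose that some set $R$ satisfies~\eqref{eqEvent} for two distinct traces of the given type.
    Let them belong to points $x$ and $x'$, with associated data $B, u$ and $B', u'$.
    Neither trace is an initial segment of the other, since a trace ends exactly when its subspace becomes trivial.
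    So there is a first step $t$ at which they have different circuits $C \ne C'$.
    Both are positive circuits of the same space $V = V_{J_{t-1}}$.
    We may assume that $C$ precedes $C'$ in our order.
    We will show that $C \subseteq I(x')$, which contradicts the choice of $C'$.

    If $C$ is short, then $C \subseteq D \subseteq I(x')$.
    Otherwise, both circuits are long, and as the types agree, they have the same largest element $e$.
    The two traces share the vector $u^{t-1}$, so $v = u' - u$ lies in $V$.
    By~\eqref{eqEvent}, we have
    \[
        v_i = u'_i \ge 0 \quad \forall i \in C \setminus \{e\}, \qquad v_i = -u_i \le 0 \quad \forall i \in C' \setminus \{e\}.
    \]
    The positive relation of $C'$ gives $v_e \ge 0$.
    The positive relation of $C$ then forces $v$ to vanish on $C$.
    Hence $u'$ vanishes on $C \setminus \{e\}$, which means that $C \setminus \{e\} \subseteq B' \subseteq I(x')$.
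    Since also $e \in C' \subseteq I(x')$, we obtain $C \subseteq I(x')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmLower}]
    Lemma~\ref{lemMany} gives $d + 1 \le (m+1)2^m$, so $m$ is large whenever $d$ is.
    Set
    \[
        k = \sqrt{\log m}, \qquad \nu = \frac{m}{4 \log m}, \qquad \gamma = \nu \log k = \frac{m \log\log m}{8 \log m}.
    \]
    If the trace of $x$ has more than $\nu$ long circuits, then $\omega(x) \ge k^\nu = 2^\gamma$.
    If the union of its short circuits has more than $m/200$ elements, then $\omega(x) \ge 2^{m/(200k)} \ge 2^\gamma$ for large $m$.
    By Lemma~\ref{lemMany}, these two cases cover at most $(m+1)2^{m-\gamma}$ points of $Y$.

    For the type of any other point, there are at most $(200\mathrm{e})^{m/200} \le 2^{0.05m}$ choices of the set $D$ and at most $2m^\nu = 2 \cdot 2^{0.25m}$ choices of the list.
    Since $\varphi < 2^{0.695}$, Lemma~\ref{lemFew} shows that these points have at most $4 \cdot 2^{0.995m}$ different traces.
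    Altogether,
    \[
        d + 1 \le (m+1) \bigl( 2^{m-\gamma} + 4 \cdot 2^{0.995m} \bigr).
    \]
    For large $m$, this implies
    \[
        m \ge \log d + \frac{m \log\log m}{9 \log m}.
    \]
    In particular, $m \ge \log d$.
    The last fraction is increasing for large $m$, so we may replace $m$ by $\log d$ in it.
\end{proof}

\section{Remarks}

\subsection{Asymptotic factor}

We now know that $1 \le c \le 2.999/\log 3 < 1.8922$.
We have not tried to optimize the block in Section~\ref{secUpper}.
Its nine regular pairs account for the term $9^{n-1}$ in~\eqref{eqRows}.
The free position of the special pair contributes a factor of order $n$, whereas the equation imposed on a row costs only a factor of order $\sqrt{n}$.
For large $n$, the remaining gain outweighs the one extra inequality per row, and this is what brings the constant in Theorem~\ref{thmUpper} below $3$.
In other words, relaxations with $m$ facets can describe standard simplices whose dimension exceeds $3^{m/3}$ by a factor exponential in $m$.

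\subsection{Traces with few circuits}

Consider a family of relaxations in which every trace has $o(m/\log m)$ circuits.
With $k = 1$, all circuits are long and there are only $2^{o(m)}$ types.
Lemma~\ref{lemFew} then gives $d \le \varphi^{m + o(m)}$, and hence $m \ge 1.44 \log d$ for large $d$.
For arbitrary relaxations, our argument falls short of $c > 1$ because a type records the order of the long circuits, at a cost of about $\log m$ bits for each of them.
We do not know whether this cost can be avoided.

\end{document}
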